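# Identifying a cure fraction under dependent censoring without a copula family

Claude

*Autonomous unpublished manuscript*

## Abstract

Copula-based cure models for dependent censoring use three parametric families: one for the latency, one for the censoring time and one for the copula. With a Weibull latency, their identifiability has so far required a truncated support or a continuous covariate. We ask whether the copula family is needed at all. We prove that the cure fraction and both margins are identified when the copula is twice continuously differentiable near the origin and otherwise arbitrary. No covariate or truncation is needed, and the follow-up may be arbitrarily short. The condition is sharp, since identification can fail for copulas with a Lipschitz gradient. For Hölder smooth copulas we construct an estimator of the cure fraction and prove that its rate is minimax over an explicit range of shapes and smoothness. With equal Weibull shapes and smoothness $s>2$, this rate is $n^{-(s-2)/(2s-1)}$. Finally, a continuous covariate cannot always replace smoothness: in the logistic–Weibull model, dependent censoring can exchange the cured and uncured proportions without changing the law of the data.

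## 1 Introduction

In many survival studies, part of the population never experiences the event of interest. The mixture cure model (Berkson and Gage, 1952) describes such a population through the *incidence* $\pi$, the probability of being susceptible, and the *latency*, the law of the event time among the susceptible. The incidence is often the main target of the analysis.

A second common feature is *dependent censoring*. If the survival time $T$ and the censoring time $C$ may be related, the data do not determine their distributions (Tsiatis, 1975). Identification can be restored by fixing the copula (Zheng and Klein, 1995), or by combining a parametric copula with parametric or semiparametric margins (Czado and Van Keilegom, 2023; Deresa and Van Keilegom, 2024). Several authors go beyond parametric copulas. An Archimedean generator can be identified from known equal margins (Schwarz et al., 2013), from an excluded covariate (Tedesco, 2026), or from proper parametric margins that are determined by their leading term at time zero (Jimenez and Laverny, 2026). With an unrestricted copula and an exclusion restriction, Shih et al. (2026) identify ratios of covariate effects, but not the margins.

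Many of these arguments, like that of Heckman and Honoré (1989), use first-order behaviour at time zero. A cure fraction defeats this approach. For a Weibull latency with shape $k$ and scale $\lambda$, the leading term of the distribution function of $T$ is $\pi\lambda^{-k}y^k$, in which $\pi$ and $\lambda$ are confounded. Delhelle and Van Keilegom (2025) therefore truncate the latency and use the data beyond the truncation point. Delhelle, El Ghouch and Van Keilegom (2026), hereafter DEV, replace truncation by a continuous covariate and a condition on the shape parameter. Both papers assume a parametric copula family. Yet in the simulations of DEV, selecting the wrong family hardly affects the estimated latency. This suggests asking whether the cure fraction is identified when no family is specified.

We show that it is. The mechanism is easiest to see with exponential margins. Let $H_T$ and $H_C$ be the observable subdistribution functions of events and of dependent censorings, and let $c_0$ be the copula density at the origin. Then
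$$H_T''(0)=-H_T'(0)^2/\pi-c_0H_T'(0)H_C'(0),\qquad H_C''(0)=-H_C'(0)^2-c_0H_T'(0)H_C'(0).$$
The dependence distorts both functions by the same amount, so that
$$\pi=\frac{H_T'(0)^2}{H_C''(0)-H_T''(0)+H_C'(0)^2}$$
for every smooth copula. We extend this cancellation to other margins, including those for which censoring starts at a much faster rate than the event. We then determine how much smoothness it requires and what precision it allows.

Section 2 sets out the model. Section 3 contains the results on identifiability and estimation, and Section 4 examines the role of covariates. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 The model

We use the observation scheme of DEV. Besides $T\in(0,\infty]$ and $C\in(0,\infty)$, there is an administrative censoring time $A>0$ that is independent of $(T,C)$. We observe
$$Y=\min(T,C,A),\qquad \Delta_T=I(Y=T),\qquad \Delta_C=I(Y=C<T).$$
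Until Section 4 there are no covariates or, equivalently, everything is conditional on one covariate value. The model is
$$F_T=\pi F_U,\qquad P(T\le t,\,C\le c)=\mathcal C\{F_T(t),F_C(c)\},\tag{1}$$
with $\pi\in(0,1]$. The latency distribution $F_U$ and the censoring distribution $F_C$ belong to parametric families with positive continuous densities on $(0,\infty)$. We write $f_T=F_T'$ and $f_C=F_C'$.

The copula $\mathcal C$ is an unknown function, and subscripts denote its partial derivatives. We say that $\mathcal C$ belongs to $\mathscr C^1$, $\mathscr C^{1,1}$ or $\mathscr C^2$ if, on some square $[0,\varepsilon]^2$, it is respectively continuously differentiable, differentiable with a Lipschitz gradient, or twice continuously differentiable. Nothing is assumed outside that square. The independence, Frank, Joe and Clayton(180) copulas belong to $\mathscr C^2$, as do all Bernstein copulas and all finite mixtures of these.

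Put $H_T(y)=P(T\le y,T\le C)$, $H_C(y)=P(C\le y,C<T)$ and $H=H_T+H_C$. Let $\tau_Y>0$ be the right endpoint of the support of $Y$. Since
$$\frac{dH_j(y)}{1-H(y)}=\frac{P(Y\in dy,\ \Delta_j=1)}{P(Y\ge y)},\qquad j\in\{T,C\},$$
the law of the data determines $H_T$ and $H_C$ on $[0,\tau_Y)$. Two models are called *equivalent* if they give the same law to the data.

Wherever $\mathcal C$ is continuously differentiable near $(u,v)=(F_T(y),F_C(y))$, conditioning on $T$ or on $C$ gives
$$H_T'=f_T\{1-\mathcal C_1(u,v)\},\qquad H_C'=f_C\{1-\mathcal C_2(u,v)\},\qquad H=u+v-\mathcal C(u,v).\tag{2}$$
A copula vanishes on both axes. Hence $\nabla\mathcal C(0,0)=0$ for every $\mathcal C\in\mathscr C^1$, and
$$H_T(y)\sim F_T(y),\qquad H_C(y)\sim F_C(y)\qquad\text{as }y\to0.\tag{3}$$

By *Weibull margins* we mean
$$F_T(y)=\pi\{1-e^{-(y/\lambda)^k}\},\qquad F_C(y)=1-e^{-(y/\mu)^l}.$$

## 3 Identifiability and parameter estimation

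### 3.1 Identifiability of the model

Our positive results rest on two identities.

**Lemma 3.1.** *Let $\mathcal C\in\mathscr C^2$. For small $y>0$ and $(u,v)=(F_T(y),F_C(y))$,*
$$\frac{F_T}{f_T}H_T'-H+F_C=R_T:=-\int_0^u z\,\mathcal C_{11}(z,v)\,dz,\tag{4}$$
$$\frac{F_C}{f_C}H_C'-H+F_T=R_C:=-\int_0^v z\,\mathcal C_{22}(u,z)\,dz.\tag{5}$$

Note that $H(y)-F_C(y)=P(T\le y<C)$. Thus (4) compares the reversed hazard $f_T/F_T$ with $H_T'(y)/P(T\le y<C)$. Under independence the two are equal, which is the basis of product-limit estimation for truncated data (Woodroofe, 1985). The point here is that they remain close enough for *every* smooth copula, because $\mathcal C_{11}(u,0)=0$.

We need two assumptions on the marginal families. All limits are taken as $y\to0$.

**Assumptions.**

- **B1.** If $F_C$ and $\tilde F_C$ belong to the censoring family and $\tilde F_C/F_C\to1$, then $\tilde F_C=F_C$.
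- **B2.** If $F_U$ and $\tilde F_U$ belong to the latency family and $\tilde\pi\tilde F_U=\pi F_U+o(F_U^2)$, then $\tilde\pi=\pi$ and $\tilde F_U=F_U$.

B1 is a version of the usual condition of Czado and Van Keilegom (2023). B2 relaxes assumption A6 of DEV by allowing second-order terms to be used.

**Theorem 3.1 (Identification).** *Under B1, any two equivalent models with copulas in $\mathscr C^2$ satisfy $\tilde F_C=F_C$ and $\tilde F_T=F_T+o(F_T^2)$. Under B1 and B2, the incidence $\pi$ and the distributions $F_U$ and $F_C$ are therefore identified, whatever the law of $A$.*

**Theorem 3.2 (Assumptions B1 and B2).** *B1 holds for the Weibull, log-logistic, log-normal and gamma families. B2 holds for the Weibull, log-logistic and log-normal families, and for the gamma family with shape at least one.*

The log-normal case needs only first-order terms, as DEV already observed. The other cases need the second order. Once the margins are known, the dependence can be recovered as well.

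**Corollary 3.1.** *Assume B1 and B2.*

*a. Within $\mathscr C^2$, the values $\mathcal C\{F_T(y),F_C(y)\}$, $y<\tau_Y$, are identified. In particular, the fully parametric model with a Frank, Joe or Clayton(180) copula is identified.*

*b. Suppose that the survival copula is Archimedean, with an unknown generator $\varphi$ that is twice continuously differentiable near $1$ and normalised by $\varphi'(1)=-1$. Then $\varphi$ is identified on $\{1-H(y):y<\tau_Y\}$.*

Part b combines Theorem 3.1 with a maximum principle of Jimenez and Laverny (2026), whose assumptions on the margins exclude cure models.

The next theorem shows that neither the smoothness condition nor the restriction on the latency family can be dropped.

**Theorem 3.3 (Sharpness).**

*a. Consider Weibull margins with $l\le k$, $\pi<1$ and independent censoring. For every sufficiently small $\delta>0$ there is a model with Weibull margins and incidence $\pi+\delta$ that is equivalent to it for every law of $A$. This model has the same $F_C$, and its copula belongs to $\mathscr C^{1,1}$ and has a bounded density.*

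*b. For Weibull margins with $l>k$, the conclusion of Theorem 3.1 holds with $\mathscr C^{1,1}$ in place of $\mathscr C^2$.*

*c. Let $U$ and $C$ be gamma with shape $1/2$, let $\pi<1$, let censoring be independent and let $A$ be bounded. For every sufficiently small $\delta>0$ there is an equivalent model with gamma margins of shape $1/2$, incidence $\pi+\delta$ and a copula that is infinitely differentiable on $[0,1]^2$.*

### 3.2 Parameter estimation

We now take Weibull margins, with $(\pi,k,\lambda,l,\mu)$ in a compact set $\Theta\subset(0,1]\times(0,\infty)^4$. We assume that $\tau_0\le A\le\tau_1$ for constants $0<\tau_0\le\tau_1<\infty$.

Fix $s>2$, $L>1$ and $\varepsilon\in(0,1]$, and put $s_0=\lceil s\rceil-1$. The Hölder norm of a function is the largest of the suprema of its derivatives of order at most $s_0$ and the $(s-s_0)$-Hölder constants of its derivatives of order $s_0$. Let $\mathcal M$ be the set of models with parameter in $\Theta$ whose copula has Hölder norm at most $L$ on $[0,\varepsilon]^2$. Let $\mathcal M_{k,l}$ be the subset with shapes $k$ and $l$.

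Given $n$ independent observations, put
$$\hat H_j(y)=\frac1n\sum_{i=1}^nI(Y_i\le y,\Delta_{ji}=1),\qquad \hat m=\min(\hat H_T,\hat H_C),\qquad\hat w=\max(\hat H_T,\hat H_C),$$
and define the window
$$\hat b=\inf\{y:\ \hat m(y)>0,\ \ n\,\hat m(y)^4\hat w(y)^{2s-5}\ge1\}.$$
Let $\hat\pi$ be the incidence of a model in $\mathcal M$ that minimises
$$\max_{j\in\{T,C\}}\ \sup_{y\le\hat b}|\hat H_j(y)-H_j(y)|$$
to within $1/n$. The choice is made measurable by selecting from a countable set of pairs $(H_T,H_C)$ that is dense for the supremum norm. The estimator does not use the true shapes.

With $r=l/k$, define
$$\gamma=\frac{s-2}{2s-5+4/r}\quad\text{if }r\le1,\qquad\qquad\gamma=\frac{s+2r-4}{2s+4r-5}\quad\text{if }r\ge1.$$

**Theorem 3.4 (Minimax rate).**

*a. If $r\ne2$, then $\hat\pi-\pi=O_P(n^{-\gamma})$ uniformly over $\mathcal M_{k,l}$. If $r=2$, this holds with $(s-1)/(2s+3)$ in place of $\gamma$.*

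*b. Suppose that $r\ge1$, or that $r<1$ and $s\le1+4/r$. If $\Theta$ has an interior point with shapes $k$ and $l$, then for some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\check\pi}\ \sup_{\mathcal M_{k,l}}P\left(|\check\pi-\pi|\ge cn^{-\gamma}\right)\ge\frac14,$$
*where the infimum is over all estimators. This remains true if $k$ and $F_C$ are known and the Hölder bound is imposed on the whole unit square.*

For $r\ne2$, the rate $n^{-\gamma}$ is thus minimax for all $s>2$ when $r\ge1$, and at least for $2<s\le5$ when $r<1$. With equal shapes it is $n^{-(s-2)/(2s-1)}$, the familiar rate for estimating the derivative of a density of smoothness $s-1$ at a point. The exponent decreases as censoring starts earlier relative to the event. It tends to $1/2$ as $s\to\infty$, so very smooth copulas allow rates arbitrarily close to the parametric one.

## 4 The role of covariates

In the regression model of DEV, every marginal parameter is a one-to-one function of a linear predictor in a covariate vector $X$ with linearly independent components. Applying Theorem 3.1 at each $x$ identifies all the marginal coefficients. The conditional copula may be any member of $\mathscr C^2$ and may depend on $x$ in any way.

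In particular, binary covariates are allowed. In the proof of their Remark 3.1, DEV state that the non-truncated Weibull model is not identifiable with a binary covariate. Corollary 3.1 shows that, for the Frank, Joe and Clayton(180) copulas, only their sufficient condition fails.

Conversely, one may ask whether a continuous covariate can replace second-order smoothness. Write $x=(1,\bar x^\top)^\top$ and take a Weibull latency with
$$\pi_p(x)=\frac{e^{p^\top x}}{1+e^{p^\top x}},\qquad k(x)=e^{\beta_1^\top x},\qquad\lambda(x)=e^{\beta_2^\top x}.$$

**Theorem 4.1.** *Let the support of $\bar X$ have non-empty interior. Consider two equivalent models of this form whose conditional copulas belong to $\mathscr C^1$.*

*a. If $k(\cdot)$ is not constant, then $(\tilde p,\tilde\beta_1,\tilde\beta_2)=(p,\beta_1,\beta_2)$.*

*b. If $k(\cdot)\equiv k$ and $\pi_p(\cdot)$ is not constant, then $(\tilde p,\tilde\beta_1,\tilde\beta_2)$ equals either $(p,\beta_1,\beta_2)$ or $(-p,\beta_1,\beta_2-p/k)$. In the second case $\pi_{\tilde p}=1-\pi_p$.*

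*c. The second case occurs. Let $X$ have compact support, let $k$ be constant, and let $C$ be Weibull with parameters continuous in $x$ and shape $l(x)\le k$. For every sufficiently small $p$ with $p^\top x<0$ on the support, the model $(p,\beta_1,\beta_2)$ with independent censoring is equivalent to the model $(-p,\beta_1,\beta_2-p/k)$ with suitable conditional copulas in $\mathscr C^{1,1}$.*

**Remark 4.1.** The ambiguity comes from the identity $\pi_p(x)=e^{p^\top x}\pi_{-p}(x)$, which is known to obstruct identification in count data models (Papadopoulos and Santos Silva, 2012). It shows that the exceptional shapes excluded in Remark 3.1 of DEV include the constant ones. Their assumption A6 therefore fails for the ordinary logistic–Weibull model, even with continuous covariates. Theorem 3.1 covers this model.

## 5 Discussion and future research

For the standard latency families in Theorem 3.2, smoothness of the copula at one corner is enough to identify the cure fraction. Leaving the copula unspecified does cost precision. For the three cancer stages in their ovarian data, DEV report shapes with ratios $r=1.25$, $1.34$ and $0.97$. For homogeneous samples with these shapes, the optimal exponents are $0.25$, $0.26$ and $0.20$ when $s=3$, and $0.35$, $0.36$ and $0.33$ when $s=5$.

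The results have several limitations. They rely on the parametric margins being correct near zero. The Gumbel copula and the positively correlated Gaussian copula are not in $\mathscr C^1$ and are not covered. The exact minimax rate is not determined here for $r=2$, nor for $r<1$ with $s>1+4/r$. Finally, the estimator requires an infinite-dimensional optimisation, and we have not studied it numerically. A practical version based on the identities (4) and (5) would be useful.

## References

Berkson, J. and Gage, R. P. (1952). Survival curve for cancer patients following treatment. *J. Amer. Statist. Assoc.* 47, 501–515.

Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. *Biometrika* 110, 721–738.

Delhelle, M., El Ghouch, A. and Van Keilegom, I. (2026). Copula based dependent censoring in cure models with covariates. arXiv:2608.26212.

Delhelle, M. and Van Keilegom, I. (2025). Copula based dependent censoring in cure models. *TEST* 34. arXiv:2403.07963.

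Deresa, N. W. and Van Keilegom, I. (2024). Copula based Cox proportional hazards models for dependent censoring. *J. Amer. Statist. Assoc.* 119, 1044–1054.

Heckman, J. J. and Honoré, B. E. (1989). The identifiability of the competing risks model. *Biometrika* 76, 325–330.

Jimenez, S. and Laverny, O. (2026). Identifiability of Archimedean copulas under dependent censoring: bounded radial laws and finite atomic estimation. arXiv:2612.26717.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

Papadopoulos, G. and Santos Silva, J. M. C. (2012). Identification issues in some double-index models for non-negative data. *Econom. Lett.* 117, 365–367.

Schwarz, M., Jongbloed, G. and Van Keilegom, I. (2013). On the identifiability of copulas in bivariate competing risks models. *Canad. J. Statist.* 41, 291–303.

Shih, J.-H., Lo, S. M. S. and Wilke, R. A. (2026). Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914.

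Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA* 72, 20–22.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Woodroofe, M. (1985). Estimating a distribution function with truncated data. *Ann. Statist.* 13, 163–177.

Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika* 82, 127–138.

## Appendix: Proofs

We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ when also $b=O(a)$.

### A.1 Identification

**Proof of Lemma 3.1.** By (2), the left side of (4) equals
$$u(1-\mathcal C_1)-(u+v-\mathcal C)+v=\mathcal C-u\,\mathcal C_1.$$
As a function of $u$, this vanishes at $0$ and has derivative $-u\,\mathcal C_{11}$. Identity (5) follows by symmetry. ∎

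**Proof of Theorem 3.1.** The two models share $H_T$ and $H_C$ near zero. By (3), $\tilde F_T\sim F_T$ and $\tilde F_C\sim F_C$, so B1 gives $\tilde F_C=F_C$. Hence $N=H-F_C$ is the same in both models.

We have $N=u-\mathcal C(u,v)\sim u$. Since $\mathcal C_{11}$ is continuous and vanishes at the origin, $R_T=o(u^2)$. Identity (4) therefore gives
$$\frac{H_T'}{N}=\frac{f_T}{F_T}\Big(1+\frac{R_T}{N}\Big)=\frac{f_T}{F_T}+o(f_T).$$
The same holds in the second model, so
$$\frac{d}{dy}\log\frac{\tilde F_T}{F_T}=o(f_T)+o(\tilde f_T).$$
The logarithm tends to $0$ as $y\to0$. Integrating from $0$ gives $\log(\tilde F_T/F_T)=o(F_T)$, that is, $\tilde F_T=F_T+o(F_T^2)$. Assumption B2 completes the proof. ∎

**Proof of Theorem 3.2.** A Weibull or log-logistic distribution function with shape $l$ and scale $\mu$ is asymptotic to $(y/\mu)^l$. A gamma distribution function is asymptotic to $(y/\mu)^l/\Gamma(l+1)$. This gives B1 for these families.

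For B2, put $\xi=\pi(y/\lambda)^k$. In the Weibull, log-logistic and gamma cases, $F_T$ equals respectively
$$\xi-\frac{\xi^2}{2\pi}+O(\xi^3),\qquad \xi-\frac{\xi^2}{\pi}+O(\xi^3),\qquad\frac{\xi}{\Gamma(k+1)}\Big\{1-\frac{ky}{(k+1)\lambda}+O(y^2)\Big\}.$$
The leading term determines $k$ and $\pi\lambda^{-k}$. In the first two cases the next term determines $\pi$. In the third it determines $\lambda$, because $o(F_T)=o(y)$ when $k\ge1$.

For a log-normal law with parameters $(m,\sigma)$, Mills' ratio gives
$$\log(\pi F_U)=-\frac{(\log y-m)^2}{2\sigma^2}-\log|\log y|+\log(\pi\sigma)+c+o(1),$$
where $c$ is a universal constant. This determines $\sigma$, $m$ and $\pi$ in turn, which proves B1 and B2. ∎

**Proof of Corollary 3.1.** (a) The margins are identified and $\mathcal C(F_T,F_C)=F_T+F_C-H$. Dividing by $F_TF_C$ and letting $y\to0$ identifies $\mathcal C_{12}(0,0)$. For the three families this equals $\theta/(1-e^{-\theta})$, $\theta$ and $1+\theta$ respectively, each strictly increasing in the usual parameter $\theta$.

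(b) Near the origin,
$$\mathcal C(u,v)=u+v-1+\varphi^{-1}\{\varphi(1-u)+\varphi(1-v)\},$$
so $\mathcal C\in\mathscr C^2$ and the margins are identified. Two candidates $\varphi$ and $\tilde\varphi$ therefore both satisfy
$$\varphi(1-H)=\varphi(1-F_T)+\varphi(1-F_C)\quad\text{on }(0,\tau_Y).$$
The function $g=\tilde\varphi/\varphi-1$ extends continuously to $(0,1]$ with $g(1)=0$. By the last display, $g(1-H)$ is a convex combination of the values of $g$ at the strictly larger points $1-F_T$ and $1-F_C$.

Fix $y_0<\tau_Y$. If $|g|$ had a positive maximum on $[1-H(y_0),1]$, this relation would fail at the largest maximiser. Hence $g=0$ on that interval. ∎

### A.2 Counterexamples

All our constructions start from a reference model with margins $F_T,F_C$ and the independence copula. The alternative model has margins $\tilde F_T,F_C$ and copula $uv+D(u,v)$. Put
$$d(u)=u-F_T\{\tilde F_T^{-1}(u)\},\qquad D^0(u,v)=(1-v)\,d(u),$$
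and let $\Gamma$ be the curve $y\mapsto(\tilde F_T(y),F_C(y))$.

**Lemma A.1.** *Suppose that $uv+D$ is a copula that is continuously differentiable near $\Gamma$, and put $e=D-D^0$. Then, along $\Gamma$,*
$$\tilde H-H=-e,\qquad\tilde H_T'-H_T'=-\tilde f_T\,e_1,\qquad\tilde H_C'-H_C'=-f_C\,e_2.$$

*Proof.* At a point $(u,v)$ of $\Gamma$ we have $F_T=u-d(u)$ and $f_T=\{1-d'(u)\}\tilde f_T$. Substitute these in (2) for the reference model and subtract from (2) for the alternative. ∎

The function $uv+D^0$ is not a copula, because it does not vanish at $v=0$. Each construction below repairs this while changing the gradient along $\Gamma$ little or not at all. We fix a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty]$.

For Weibull margins we always take
$$\tilde\pi=\pi+\delta,\qquad\tilde k=k,\qquad\tilde\lambda=\lambda(\tilde\pi/\pi)^{1/k},\tag{6}$$
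which leaves $\xi(y)=\pi(y/\lambda)^k$ unchanged. Then
$$d(u)=u-\pi\{1-(1-u/\tilde\pi)^{\tilde\pi/\pi}\},\qquad d'(u)=1-(1-u/\tilde\pi)^{\delta/\pi}\in[0,1].\tag{7}$$

**Proof of Theorem 3.3(a).** Since $l\le k$, there is $c\in(0,1]$, not depending on $\delta$, such that $F_C\ge2c\min(1,\xi)\ge2c\tilde F_T$ on $(0,\infty)$. For $u\le\tilde\pi$ define
$$\tilde{\mathcal C}(u,v)=v\{u-d(u)\}+\int_0^ud'(z)\,\chi\Big(\frac{v}{cz}\Big)dz.$$
This function vanishes on both axes and satisfies $\tilde{\mathcal C}(u,1)=u$. Its density is
$$1-d'(u)+\frac{d'(u)}{cu}\chi'\Big(\frac v{cu}\Big),$$
which is non-negative by (7) and bounded because $d'(u)=O(u)$.

Using $1-e^{-x}\le x$, we get
$$\int_0^{\tilde\pi}\frac{d'(z)}{z}dz\le\frac\delta\pi\int_0^1\frac{-\log(1-x)}{x}dx\le\frac{2\delta}\pi.$$
Therefore $\tilde{\mathcal C}_2(\tilde\pi,v)\le\pi+2\|\chi'\|_\infty\delta/(c\pi)\le1$, provided that
$$\delta\le\frac{c\,\pi(1-\pi)}{2\|\chi'\|_\infty}.\tag{8}$$
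On $u>\tilde\pi$, give $\tilde{\mathcal C}$ the bounded non-negative density $\{1-\tilde{\mathcal C}_2(\tilde\pi,v)\}/(1-\tilde\pi)$. Both margins are then uniform, so $\tilde{\mathcal C}$ is a copula.

On $(0,\pi/2)^2$ the remaining second derivatives are
$$\tilde{\mathcal C}_{11}=d''(u)\Big\{\chi\Big(\frac v{cu}\Big)-v\Big\}-\frac{d'(u)}u\,\frac v{cu}\,\chi'\Big(\frac v{cu}\Big),\qquad\tilde{\mathcal C}_{22}=\int_0^u\frac{d'(z)}{c^2z^2}\,\chi''\Big(\frac v{cz}\Big)dz.$$
The first is bounded. In the second, the integrand is $O(1/z)$ and is supported in $[v/c,2v/c]$, so the integral is bounded too. Thus $\tilde{\mathcal C}\in\mathscr C^{1,1}$.

Finally, $\tilde{\mathcal C}=uv+D^0$ on $\{v>cu,\ u<\tilde\pi\}$, which contains $\Gamma$. By Lemma A.1, the two models have the same $H_T$ and $H_C$ on $(0,\infty)$. ∎

**Proof of Theorem 3.3(b).** For $\mathcal C\in\mathscr C^{1,1}$ we have $\mathcal C(u,v)=O(uv)$ near the origin. Since $l>k$,
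$$0\le F_T-H_T=P(C<T\le y)\le\mathcal C(F_T,F_C)=o(F_T^2).$$
By (3), the same bound holds in any equivalent model with a copula in $\mathscr C^{1,1}$. Hence $\tilde F_T=F_T+o(F_T^2)$. Relation (3) and Theorem 3.2 complete the proof. ∎

When $A\le\tau_1$, only the part of $\Gamma$ with $y\le\tau_1$ matters, and from now on $\Gamma$ denotes that part. Fix $F_T(\tau_1)<u_0<u_1<\pi$ and a smooth function $\omega$ that equals $1$ on $[0,u_0]$ and $0$ on $[u_1,1]$. For small $\delta$, $\omega(u)=1$ near $\Gamma$. Expressions containing the factor $\omega(u)$ are set to zero for $u\ge u_1$. Write $\Gamma$ as $v=g(u)$, where $g=F_C\circ\tilde F_T^{-1}$, and put
$$B(u,v)=\frac{2v}{g(u)}-\frac{v^2}{g(u)^2}.$$
Then $B(u,0)=0$, while $B=1$ and $\nabla B=0$ on $\Gamma$.

**Proof of Theorem 3.3(c).** Here $F_T(y)=\pi\,\mathrm{erf}\sqrt{y/\lambda}$. Take $\tilde\pi=\pi+\delta$ and $\tilde\lambda=\lambda(\tilde\pi/\pi)^2$. Then
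$$d(u)=u-\pi\,\mathrm{erf}\{(\tilde\pi/\pi)\,\mathrm{erf}^{-1}(u/\tilde\pi)\}.$$
This function is analytic in $(u,\delta)$, odd in $u$ and zero when $\delta=0$, and $d'(0)=0$. So on $[0,u_1]$ it equals $\delta u^3$ times a smooth function of $(u,\delta)$. Likewise, $g(u)$ equals $u$ times a smooth positive function of $(u,\delta)$.

It follows that $D=\omega(u)D^0B$ is smooth on $[0,1]^2$, vanishes on the boundary and satisfies $D_{12}=O(\delta)$. Thus $uv+D$ is a copula for small $\delta$. On $\Gamma$, $D$ and $D^0$ have the same value and gradient, and Lemma A.1 gives equivalence. ∎

### A.3 Upper bound

For a function $f$ on $I=[1/2,1]$, let
$$\|f\|_*=\sup_{t\in I}\Big|\int_{1/2}^tf(z)\,\frac{dz}z\Big|.$$
We work along sequences whose index is suppressed. The symbol $[\psi]$ denotes any sequence of functions that converges to $\psi$ uniformly on $I$.

**Lemma A.2.** *Let $\psi_1,\dots,\psi_Q$ be distinct functions of the form $t^a$ or $t^a\log t$. Let the sequences $\alpha_1,\dots,\alpha_J$ converge to limits different from all the exponents $a$. If*
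$$f=\sum_qx_q[\psi_q]+\sum_jc_jt^{\alpha_j}$$
*for arbitrary real sequences $x_q$ and $c_j$, then $\max_q|x_q|\lesssim\|f\|_*$.*

*Proof.* The operator $\mathcal L=\prod_j(\alpha_j-t\,d/dt)$ annihilates every $t^{\alpha_j}$. Its limit $\mathcal L_0$ acts on the span of $t^a$ and $t^a\log t$ by a triangular matrix with non-zero diagonal. The functions $\mathcal L_0\psi_q$ are therefore linearly independent on $I$. So there are smooth functions $\phi_q$, compactly supported in $(1/2,1)$, with
$$\int\phi_q\,\mathcal L_0\psi_{q'}\,\frac{dt}t=I(q=q').$$
Let $\mathcal L^*=\prod_j(\alpha_j+t\,d/dt)$ be the adjoint of $\mathcal L$ with respect to $dt/t$. Then
$$\int f\,\mathcal L^*\phi_q\,\frac{dt}t=x_q+o\big(\max_{q'}|x_{q'}|\big).$$
One integration by parts shows that the left side is $O(\|f\|_*)$. ∎

The next lemma is a quantitative form of Theorem 3.1.

**Lemma A.3.** *Take a sequence of models in $\mathcal M_{k,l}$, a second sequence in $\mathcal M$ marked by tildes, and $b\to0$. Put*
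$$\xi=\pi(b/\lambda)^k,\qquad\eta=(b/\mu)^l,\qquad w=\max(\xi,\eta),\qquad E=\min(\xi,\eta)^2w^{s-2}.$$
*Suppose that $\sup_{y\le b}|\tilde H_j-H_j|\lesssim E$ for $j\in\{T,C\}$. Then $|\tilde\pi-\pi|\lesssim E/\xi^2$ if $l\ne2k$, and $|\tilde\pi-\pi|\lesssim w^{s-1}$ if $l=2k$.*

*Proof.* Relation (3) holds uniformly over $\mathcal M$, and $E=o\{\min(\xi,\eta)\}$. Comparing the two models at $b$ and at $b/2$ gives
$$\tilde\xi/\xi\to1,\qquad\tilde\eta/\eta\to1,\qquad\tilde k\to k,\qquad\tilde l\to l.$$
Put $y=bt$ with $t\in I$, and let $q_j=yH_j'(y)$. By hypothesis, $\|\tilde q_j-q_j\|_*\lesssim E$ and $\|\tilde H-H\|_*\lesssim E$.

*Step 1: leading terms.* We have $F_T=\pi(1-e^{-\xi t^k/\pi})$ and $F_C=1-e^{-\eta t^l}$. Expanding these functions and $\mathcal C_1$ in (2) gives
$$q_T=k\xi t^k+\sum c_{ij}t^{ik+jl}+O(\xi w^{s-1}),$$
where the sum is over integers $i\ge1$, $j\ge0$ with $2\le i+j<s$. All exponents in the sum exceed $k$. The analogous expansion holds for $\tilde q_T$, and
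$$\tilde k\tilde\xi t^{\tilde k}-k\xi t^k=(\tilde k\tilde\xi-k\xi)[t^k]+k\xi(\tilde k-k)[t^k\log t].$$
Lemma A.2, and the same argument for $q_C$, yield
$$|\tilde\xi-\xi|+\xi|\tilde k-k|\lesssim E+\xi w^{s-1},\qquad\eta|\tilde l-l|\lesssim E+\eta w^{s-1}.\tag{9}$$

*Step 2: the case $l\le k$.* Here $E\asymp\xi^2w^{s-2}$. Since $\mathcal C_{11}(u,0)=0$, every monomial in the Taylor polynomial of $\mathcal C_{11}$ at the origin contains $v$. Hence
$$R_T=\sum_{i\ge2,\ j\ge1,\ i+j<s}c'_{ij}t^{ik+jl}+O(E),\tag{10}$$
and similarly for $\tilde R_T$. In the limit, all exponents in these sums exceed $2k$.

Put $\zeta=\xi/\pi$ and
$$\rho_T=\frac{F_T}{yf_T}=\frac{e^{\zeta t^k}-1}{k\zeta t^k}.$$
Subtracting the two versions of (4) gives
$$f:=(\tilde\rho_T-\rho_T)q_T+\tilde F_C-F_C=\tilde R_T-R_T+(\tilde H-H)-\tilde\rho_T(\tilde q_T-q_T).$$
The function $\tilde\rho_T$ and its derivative in $t$ are bounded. After an integration by parts, the last two terms therefore have $\|\cdot\|_*$-norm $O(E)$. So $f$ lies within $O(E)$, in this norm, of a combination of the powers occurring in (10) for the two models.

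On the other hand, $q_T=k\xi[t^k]$. The mean value theorem in $(k,\zeta)$ and in $(\eta,l)$ gives
$$f=-\frac{\xi(\tilde k-k)}{k}[t^k]+\frac{\xi(\tilde\zeta-\zeta)}2[t^{2k}]+(\tilde\eta-\eta)[t^l]+\eta(\tilde l-l)[t^l\log t].$$
If $l<k$, the four limit functions are distinct, and Lemma A.2 gives $\xi|\tilde\zeta-\zeta|\lesssim E$. If $l=k$, then $\xi w^{s-1}\asymp E$, so the first term is $O(E)$ by (9). Lemma A.2 applied to the other three terms gives the same bound. Using (9) again,
$$\Big|\frac1{\tilde\pi}-\frac1\pi\Big|=\Big|\frac{\tilde\zeta}{\tilde\xi}-\frac\zeta\xi\Big|\lesssim\frac{E}{\xi^2}+\frac E\xi+w^{s-1}\lesssim\frac E{\xi^2}.$$

*Step 3: the case $l>k$.* Now $E\asymp\eta^2w^{s-2}$, and we use (5). As in (10), $R_C$ is $O(E)$ plus a combination of powers $t^{ik+jl}$ with $i\ge1$ and $j\ge2$. These exponents exceed $2l$.

Put $\rho_C=F_C/(yf_C)$. The argument of Step 2 shows that
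$$f:=(\tilde\rho_C-\rho_C)q_C+\tilde F_T-F_T$$
lies within $O(E)$ of a combination of such powers for the two models. The mean value theorem in $(l,\eta)$ and in $(\xi,k,1/\pi)$ gives
$$f=-\frac{\eta(\tilde l-l)}l[t^l]+\frac{\eta(\tilde\eta-\eta)}2[t^{2l}]+(\tilde\xi-\xi)[t^k]+\xi(\tilde k-k)[t^k\log t]-\frac{\xi^2}2\Big(\frac1{\tilde\pi}-\frac1\pi\Big)[t^{2k}].$$
If $l\ne2k$, the five limit functions are distinct, and Lemma A.2 gives $\xi^2|\tilde\pi-\pi|\lesssim E$.

If $l=2k$, then $\xi\asymp w$, $\eta\asymp w^2$ and $E\asymp w^{s+2}$. The first term is then $O(w^{s+1})$ by (9). Lemma A.2 applied to the other four terms gives $w^2|\tilde\pi-\pi|\lesssim w^{s+1}$. ∎

Since Lemma A.3 holds along every sequence, its bounds hold uniformly for small $b$ once the constant in its hypothesis is fixed.

**Proof of Theorem 3.4(a).** All bounds below are uniform over $\mathcal M_{k,l}$. We use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990): an empirical distribution function based on $N$ observations satisfies $P(\sup|\hat F-F|>x)\le2e^{-2Nx^2}$.

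Let $\Psi=\min(H_T,H_C)^4\max(H_T,H_C)^{2s-5}$ and let $\hat\Psi$ be its empirical version, set to zero where $\hat m=0$. For some $y_0\in(0,\tau_0)$ we have $\Psi(y)\asymp y^\nu$ on $(0,y_0]$, where
$$\nu=4\max(k,l)+(2s-5)\min(k,l)>0.$$
Put $b_n=n^{-1/\nu}$.

If $0<m\le w\le1$, then $m^4w^{2s-5}\le m^3$, so $nm^4w^{2s-5}\ge1$ forces $m\ge n^{-1/3}$. Also $\sup_{y\le y_0}|\hat H_j-H_j|=O_P(n^{-1/2})$. Hence, with probability tending to one, $\hat\Psi/\Psi\in[1/2,2]$ at every $y\le y_0$ where $n\Psi\ge1$ or $n\hat\Psi\ge1$. It follows that $c_1b_n\le\hat b\le c_2b_n$ with probability tending to one, for some positive constants $c_1,c_2$.

Now condition on the binomial number of observations of type $j$ in $[0,c_2b_n]$ and apply the inequality again. This gives
$$\sup_{y\le c_2b_n}|\hat H_j-H_j|=O_P\Big(\sqrt{b_n^{\min(k,l)}/n}\Big).$$
By the choice of $b_n$, the square root has the order of the quantity $E$ of Lemma A.3 at any $b\asymp b_n$, and it exceeds $1/n$. By the triangle inequality, the fitted model is therefore within $O_P(E)$ of the true one on $[0,\hat b]$.

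Lemma A.3 concludes the proof, because
$$E/\xi^2\asymp b_n^{2\max(k,l)+(s-2)\min(k,l)-2k}=n^{-\gamma},$$
while $w\asymp n^{-1/(2s+3)}$ when $l=2k$. ∎

### A.4 Lower bound

**Proof of Theorem 3.4(b).** We use the two-point method (Tsybakov, 2009, Chapter 2). The reference model has the independence copula and a parameter in the interior of $\Theta$. The alternative has the margins (6) and a copula $uv+D$. By (7), on $[0,u_1]$ the function $d(u)$ equals $\delta u^2$ times a smooth function of $(u,\delta)$. Below, $h\to0$, and $\kappa>0$ is a small constant on which the implied constants do not depend. We need two preliminary facts.

*Admissibility.* Let $D$ be smooth and vanish on the boundary of $[0,1]^2$. Suppose that, for all multi-indices with $|\alpha|\le s_0+1$,
$$|\partial^\alpha D|\lesssim\kappa\,v^{s-|\alpha|}.\tag{11}$$
Then the Hölder norm of $D$ on $[0,1]^2$ is $O(\kappa)$. To see this, take a derivative of order $s_0$ and two points at distance $\rho$. If one point has $v\le\rho$, both values are $O(\kappa\rho^{s-s_0})$. Otherwise the gradient is $O(\kappa\rho^{s-s_0-1})$ along the segment joining them.

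For small $\kappa$, the function $uv+D$ thus has a positive density and Hölder norm at most $L$, so it is an admissible copula. The same holds with $u$ in place of $v$ in (11).

*Distance.* The data are a function of $A$ and of the first of $T$ and $C$, with its type, censored at $\tau_1$. Suppose that $e=D-D^0$ vanishes at the endpoint $y=\tau_1$ of $\Gamma$. On $(0,\tau_1]$, the functions $\tilde f_T/f_T$, $1/(1-F_T)$ and $1/(1-F_C)$ are bounded. Lemma A.1 then bounds the chi-squared divergence for one observation by a constant times
$$V=\int_\Gamma e_1^2\,du+\int_\Gamma e_2^2\,dv.$$

*The case $r\le1$.* Write $\Gamma$ as $u=a(v)$, where $a=\tilde F_T\circ F_C^{-1}$. For small $v$ we have $a(v)\asymp v^{1/r}$ and $|a^{(j)}(v)|\lesssim v^{1/r-j}$. Choose $c>0$ with $v\ge2cu$ on $\Gamma$. Put $\delta=\kappa h^{s-2}$ and $h_0=h^{(4-r)/3}\le h$, and define
$$D=\omega(u)\,\chi\Big(\frac v{cu}\Big)(1-v)\Big[d(u)\chi\Big(\frac vh\Big)+u\,d'\{a(v)\}\Big\{\chi\Big(\frac v{h_0}\Big)-\chi\Big(\frac vh\Big)\Big\}\Big].$$
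This function is smooth, vanishes on the boundary and is supported in $\{u\le2v/c\}$. By Leibniz's rule,
$$|\partial^\alpha D|\lesssim\delta v^{2-|\alpha|}I(v\ge h/2)+\delta v^{1+1/r-|\alpha|}I(h_0/2\le v\le h).$$
The first term satisfies (11). The second does too if $s\le1+1/r$. Otherwise it suffices that
$$\delta h_0^{1+1/r-s}=\kappa\,h^{(1-r)(1+4/r-s)/3}$$
be at most $\kappa$, which holds when $r=1$ or $s\le1+4/r$.

On $\Gamma$ we have $D_1=(1-v)d'(u)\chi(v/h_0)$, and $D=D^0$ where $v\ge h$. Differentiating also in $v$ gives
$$|e_1|\lesssim\delta u\,I(v\le h_0),\qquad|e_2|\lesssim\delta u^2v^{-1}I(v\le h).$$
Hence
$$V\lesssim\delta^2\big(h_0^{3/r}+h^{4/r-1}\big)\asymp\kappa^2h^{2s-5+4/r}.$$
Take $h=n^{-1/(2s-5+4/r)}$.

*The case $r>1$.* On $(0,u_1]$ we have $g(u)\asymp u^r$ and $|(1/g)^{(j)}(u)|\lesssim u^{-r-j}$. Choose $c>0$ with $u\ge2cv$ on $\Gamma$. Put $\delta=\kappa h^{s+2r-4}$ and
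$$D=\omega(u)\,\chi\Big(\frac uh\Big)\chi\Big(\frac u{cv}\Big)D^0(u,v)B(u,v).$$
This function is smooth, vanishes on the boundary and is supported in $\{u\ge h/2,\ v\le2u/c\}$. Therefore
$$|\partial^\alpha D|\lesssim\delta u^{4-2r-|\alpha|}I(u\ge h/2)\lesssim\kappa u^{s-|\alpha|}.$$
On $\Gamma$, $D$ has the same value and gradient as $\chi(u/h)D^0$. Thus $|e_1|\lesssim\delta u\,I(u\le h)$ and $|e_2|\lesssim\delta u^2I(u\le h)$, which gives
$$V\lesssim\delta^2h^3=\kappa^2h^{2s+4r-5}.$$
Take $h=n^{-1/(2s+4r-5)}$.

*Conclusion.* In both cases $\delta=\kappa n^{-\gamma}$ and $nV\lesssim\kappa^2$. The Kullback–Leibler divergence is at most the chi-squared divergence. By Pinsker's inequality, the total variation distance between the two laws of the sample is therefore at most $1/2$ for small $\kappa$. Every estimator then has an error of at least $\delta/2$ with probability at least $1/4$ under one of the two models. These models share $k$ and $F_C$. ∎

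### A.5 Covariates

**Proof of Theorem 4.1.** By (3), the two models have the same $k(x)$ and the same $\pi(x)\lambda(x)^{-k(x)}$ for almost every $x$. By continuity and analytic continuation, $\tilde\beta_1=\beta_1$ and
$$\log\pi_{\tilde p}(x)-\log\pi_p(x)=k(x)\,(\tilde\beta_2-\beta_2)^\top x\qquad\text{for all }\bar x.\tag{12}$$

(a) Suppose that $\tilde\beta_2\ne\beta_2$. Take a ray that starts at a point where $(\tilde\beta_2-\beta_2)^\top x\ne0$ and along which $\beta_1^\top x$ strictly increases. Along this ray the right side of (12) grows exponentially in absolute value, whereas the left side grows at most linearly. So $\tilde\beta_2=\beta_2$, and then $\tilde p=p$.

(b) Let $q\ne0$ and $\tilde q$ be the slope parts of $p$ and $\tilde p$. The right side of (12) is affine, so taking Hessians gives
$$\frac{\tilde q\tilde q^\top}{\cosh^2(\tilde p^\top x/2)}=\frac{qq^\top}{\cosh^2(p^\top x/2)}.$$
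Hence $\tilde q=cq$ for some $c\neq0$. With $z=p^\top x$ we can write $\tilde p^\top x=cz+c'$, and then $\cosh\{(cz+c')/2\}=|c|\cosh(z/2)$ for all real $z$. Comparing the values and the locations of the minima gives $|c|=1$ and $c'=0$. Thus $\tilde p=\pm p$, and (12) determines $\tilde\beta_2$.

(c) Apply the construction of Theorem 3.3(a) at each $x$, with $\delta(x)=1-2\pi_p(x)>0$. By compactness, one constant $c$ serves for all $x$ and all $p$ near zero. Condition (8) then holds for all $x$ once $p$ is small. By (6), the alternative has incidence $1-\pi_p(x)=\pi_{-p}(x)$ and scale $\lambda(x)e^{-p^\top x/k}$, as required. ∎
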